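# A short proof of the contraction theorem for the parallel splitting augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** For a solvable monotone variational inequality with two separable operators, He proved that the parallel splitting augmented Lagrangian method (PSALM) is contractive and meets its stopping test after finitely many iterations, provided that its sub-problems are solvable. We give a short, self-contained proof of this theorem with the same constant, an arbitrary positive definite metric and no rank conditions. The proof keeps the search direction of the method but applies monotonicity at a known auxiliary point, so the coupling terms of the original proof never appear. The same argument covers the three-operator version of the method and its analogue for any number of operators.

**Keywords** Augmented Lagrangian method · Parallel splitting · Monotone variational inequalities · Contraction

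## 1 Introduction

Let $\mathcal X\subset\mathcal R^{n_1}$ and $\mathcal Y\subset\mathcal R^{n_2}$ be closed convex sets, and let $f:\mathcal X\to\mathcal R^{n_1}$, $g:\mathcal Y\to\mathcal R^{n_2}$, $A\in\mathcal R^{m\times n_1}$, $B\in\mathcal R^{m\times n_2}$ and $b\in\mathcal R^m$ be given. Put $\mathcal W=\mathcal X\times\mathcal Y\times\mathcal R^m$ and

$$
w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad
T(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}. \tag{1.1}
$$

The structured variational inequality with two separable operators, SVI$_2$, asks for a point

$$
w^*\in\mathcal W\quad\text{with}\quad (w'-w^*)^TT(w^*)\ge0,\quad\forall w'\in\mathcal W. \tag{1.2}
$$

Varying one block of $w'$ at a time shows that this is Problem (1.4, 1.5) of He [4]. Its solution set is denoted by $\mathcal W^*$.

Fix a symmetric positive definite $m\times m$ matrix $H$. From $w^k=(x^k,y^k,\lambda^k)$, the PSALM of [4] computes in parallel $\tilde x^k\in\mathcal X$ and $\tilde y^k\in\mathcal Y$ with

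$$
(x'-\tilde x^k)^T\big\{f(\tilde x^k)-A^T[\lambda^k-H(A\tilde x^k+By^k-b)]\big\}\ge0,\quad\forall x'\in\mathcal X, \tag{1.3}
$$

$$
(y'-\tilde y^k)^T\big\{g(\tilde y^k)-B^T[\lambda^k-H(Ax^k+B\tilde y^k-b)]\big\}\ge0,\quad\forall y'\in\mathcal Y, \tag{1.4}
$$

and completes the predictor $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)$ by

$$
\tilde\lambda^k=\lambda^k-H(A\tilde x^k+B\tilde y^k-b). \tag{1.5}
$$

A correction step then gives $w^{k+1}$. The main result of [4], Theorem 3.2 there, says that each iteration reduces the squared distance to every solution by at least a fixed multiple of a squared residual. We reprove it, as Theorem 3.1 below, under the hypotheses of [4].

**Assumption A**

- $f$ is monotone on $\mathcal X$ and $g$ is monotone on $\mathcal Y$.
- $\mathcal W^*$ is nonempty, and (1.3) and (1.4) have solutions at every iteration.

The terms containing $A$ and $B$ in (1.1) form a skew-symmetric linear map. Hence $T$ is monotone:

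$$
(w-w')^T[T(w)-T(w')]\ge0,\quad\forall w,w'\in\mathcal W. \tag{1.6}
$$

We write $\|v\|_S=(v^TSv)^{1/2}$ for any symmetric positive semi-definite $S$. The residual is $\|w^k-\tilde w^k\|_M$, where

$$
M=\operatorname{diag}(A^THA,\;B^THB,\;H^{-1}) \tag{1.7}
$$

may be singular.

## 2 The method and the relationship to existing proofs

### 2.1 The method

**The parallel splitting augmented Lagrangian method [4]**

**Step 0.** Choose $\varepsilon>0$, $\gamma\in(0,2)$, $w^0\in\mathcal R^{n_1+n_2+m}$ and a symmetric positive definite matrix $G$ of order $n_1+n_2+m$. Put $k=0$.

**Step 1.** Compute $\tilde w^k$ from (1.3–1.5).

**Step 2.** Stop if $A(x^k-\tilde x^k)$, $B(y^k-\tilde y^k)$ and $\lambda^k-\tilde\lambda^k$ all have maximum norm less than $\varepsilon$.

**Step 3.** Put

$$
w^{k+1}=w^k-\alpha_kG^{-1}M(w^k-\tilde w^k),\qquad
\alpha_k=\frac{\gamma\varphi_k}{\|G^{-1}M(w^k-\tilde w^k)\|_G^2}, \tag{2.1}
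$$

where

$$
\varphi_k=\|w^k-\tilde w^k\|_M^2+(\lambda^k-\tilde\lambda^k)^T\big[A(x^k-\tilde x^k)+B(y^k-\tilde y^k)\big]. \tag{2.2}
$$

Increase $k$ by one and return to Step 1.

*Remark 2.1* The range of $\gamma$ includes the range $[1,2)$ used in [4]. Limits as $k\to\infty$ refer to the iteration without Step 2. The denominator in (2.1) vanishes exactly when $\|w^k-\tilde w^k\|_M=0$, and in that case we put $w^{k+1}=w^k$.

### 2.2 Relationships to existing proofs

The main work in the convergence analysis is to show that

$$
(w^k-w^*)^TM(w^k-\tilde w^k)\ge\varphi_k. \tag{2.3}
$$

The *original proof* expresses both sub-problems through $\tilde\lambda^k$. This creates the coupling terms $A^THB(y^k-\tilde y^k)$ and $B^THA(x^k-\tilde x^k)$ [4, (2.7)]. One lemma carries them into an estimate for the multiplier [4, Lemma 3.1]. A second lemma inserts that estimate into an expanded inner product and regroups four products to eliminate $x^*$ and $y^*$ [4, Lemma 3.2].

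The *prediction-correction framework* of He and Yuan [7, 8] replaces the predictor by an auxiliary point. For the parallel step, the appropriate multiplier is $\lambda^k-H(Ax^k+By^k-b)$. A multiplier of this form was used by Chen and Teboulle [1]. He, Ma, Xu and Yuan [6, (3.7)] use it to rewrite exactly these sub-problems, for convex programs with $H=\beta I$. The framework then requires a nonsymmetric prediction matrix $Q$, a correction matrix, a factorization of $Q$ and a definiteness test [8, (2.5, 2.6)]. As stated, it uses a fixed correction matrix and assumes $Q+Q^T\succ0$, which fails here if $A$ or $B$ has a nontrivial kernel. Its estimate is also expressed through the auxiliary point, and would have to be converted back to $\tilde w^k$.

The *projection methods* of Solodov and Svaiter [9] and Giselsson [2] use monotonicity to separate the iterate from the solutions, and then move towards the separating hyperplane. The general convergence theorem of [2] assumes maximal monotonicity and a strongly monotone kernel. The kernel would be $Q$ here, so this theorem does not apply directly either.

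We borrow the auxiliary multiplier and the separation argument from these works. The simplification comes from using both points: monotonicity is applied at the auxiliary point, while the direction is still measured to $\tilde w^k$. Then (2.3) can be read from the sub-problems as they are written. There are no coupling terms, no prediction or correction matrices, and no conversion between residuals. The remaining steps, a Cauchy–Schwarz estimate and the expansion of a square, are shortened forms of those in [4].

An inexact PSALM is studied in [10], and parallel splitting for convex programs with many blocks in [3, 5]. The detailed comparison above is limited to [2, 4, 6, 8].

## 3 Convergence of the PSALM

This section contains the whole proof.

### 3.1 The descent direction

**Lemma 3.1** *Let Assumption A hold and put $c=1-1/\sqrt2$. For every $w^*\in\mathcal W^*$,*

$$
(w^k-w^*)^TM(w^k-\tilde w^k)\;\ge\;\varphi_k\;\ge\;c\,\|w^k-\tilde w^k\|_M^2. \tag{3.1}
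$$

*Proof* Drop the index $k$. Write $d=w-\tilde w$ and $s=A(x-\tilde x)+B(y-\tilde y)$, and let

$$
\hat w=(\tilde x,\tilde y,\hat\lambda)\in\mathcal W,\qquad
\hat\lambda=\lambda-H(Ax+By-b)=\tilde\lambda-Hs .
$$

By (1.1), (1.5) and (1.7),

$$
T(\hat w)-Md=
\begin{pmatrix}
f(\tilde x)-A^T[\lambda-H(A\tilde x+By-b)]\\
g(\tilde y)-B^T[\lambda-H(Ax+B\tilde y-b)]\\
0
\end{pmatrix}. \tag{3.2}
$$

The first two rows are the expressions in braces in (1.3) and (1.4). Using (1.3, 1.4), then (1.6), then (1.2), we get

$$
(\hat w-w^*)^TMd\;\ge\;(\hat w-w^*)^TT(\hat w)\;\ge\;(\hat w-w^*)^TT(w^*)\;\ge\;0. \tag{3.3}
$$

Since $w-\hat w=d+(0,0,Hs)$, definition (2.2) reads $(w-\hat w)^TMd=\varphi$. Adding this to (3.3) gives the first inequality.

For the second, let $\rho=\big(\|A(x-\tilde x)\|_H^2+\|B(y-\tilde y)\|_H^2\big)^{1/2}$ and $\sigma=\|\lambda-\tilde\lambda\|_{H^{-1}}$. By the Cauchy–Schwarz inequality,

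$$
\|d\|_M^2-\varphi=-(\lambda-\tilde\lambda)^Ts\le\sigma\|s\|_H\le\sqrt2\,\sigma\rho\le\frac{\rho^2+\sigma^2}{\sqrt2}=\frac{\|d\|_M^2}{\sqrt2}.\qquad\square
$$

### 3.2 The step size and the contraction

**Theorem 3.1** (He [4, Theorem 3.2]) *Under Assumption A, the iterates of the PSALM satisfy, for every $w^*\in\mathcal W^*$,*

$$
\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\frac{\gamma(2-\gamma)(3-2\sqrt2)}{2\,\|M^{1/2}G^{-1}M^{1/2}\|}\,\|w^k-\tilde w^k\|_M^2. \tag{3.4}
$$

*Moreover $\|w^k-\tilde w^k\|_M\to0$, and for every $\varepsilon>0$ the method stops after finitely many iterations.*

*Proof* Let $d=w^k-\tilde w^k$ and $\kappa=\|M^{1/2}G^{-1}M^{1/2}\|>0$. If $\|d\|_M=0$, then (3.4) is trivial. Otherwise

$$
0<N:=\|G^{-1}Md\|_G^2=d^TMG^{-1}Md\le\kappa\|d\|_M^2,
$$

and $\alpha_k=\gamma\varphi_k/N$ is positive by (3.1). Expanding the square and applying the two inequalities of (3.1) in turn gives

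$$
\begin{aligned}
\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2
&=2\alpha_k(w^k-w^*)^TMd-\alpha_k^2N\\
&\ge\gamma(2-\gamma)\frac{\varphi_k^2}{N}
\;\ge\;\frac{\gamma(2-\gamma)c^2}{\kappa}\|d\|_M^2 .
\end{aligned} \tag{3.5}
$$

As $c^2=(3-2\sqrt2)/2$, this is (3.4). Summing over $k$ shows that $\sum_k\|w^k-\tilde w^k\|_M^2<\infty$, so the residual tends to zero. Since $H$ is positive definite, the three vectors in Step 2 tend to zero, and the stopping test is eventually met. □

*Remark 3.1* The paper [4] also considers the update $w^{k+1}=w^k-\alpha_kd$ with $\alpha_k=\gamma\varphi_k/\|d\|_M^2$. For this update, (3.5) holds with $\|\cdot\|_M$ in place of $\|\cdot\|_G$, $N=\|d\|_M^2$ and $\kappa=1$, even if $M$ is singular. The case $\gamma=1$ is [4, (1.10) and (1.12)].

*Remark 3.2* The numerical constant in (3.4) cannot be increased. Take $\mathcal X=\mathcal Y=\mathcal R$, $f=g=0$, $A=B=H=1$, $b=0$, $G=M=I$ and $w^*=0$. Then

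$$
w-\tilde w=(x+y-\lambda,\;x+y-\lambda,\;2\lambda-x-y).
$$

For $w^k=(1,1,-\sqrt2)$ we obtain $w^k=cd$ and $\varphi_k=c\|d\|^2$. Hence $w^{k+1}=(1-\gamma)w^k$, and (3.4) is an equality for every $\gamma\in(0,2)$.

## 4 Extension to three or more separable operators

In [4, Sect. 4], three operators need three further lemmas. Here only the auxiliary multiplier and one constant change.

Let $u=(x_1,\dots,x_p)$, $F(u)=(f_1(x_1),\dots,f_p(x_p))$ and $K=(A_1,\dots,A_p)$. Consider (1.2) with

$$
w=(u,\lambda),\qquad \mathcal W=\mathcal X_1\times\dots\times\mathcal X_p\times\mathcal R^m,\qquad T(w)=(F(u)-K^T\lambda,\;Ku-b).
$$

The predictor consists of points $\tilde x_i^k\in\mathcal X_i$ with

$$
(x_i'-\tilde x_i^k)^T\Big\{f_i(\tilde x_i^k)-A_i^T\Big[\lambda^k-H\Big(A_i\tilde x_i^k+\sum_{j\ne i}A_jx_j^k-b\Big)\Big]\Big\}\ge0,\quad\forall x_i'\in\mathcal X_i, \tag{4.1}
$$

and $\tilde\lambda^k=\lambda^k-H(K\tilde u^k-b)$. The correction is (2.1), now with $D=\operatorname{diag}(A_1^THA_1,\dots,A_p^THA_p)$ and

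$$
M=\operatorname{diag}(D+K^THK,\;H^{-1}),\qquad
\varphi_k=\|w^k-\tilde w^k\|_M^2+2(\lambda^k-\tilde\lambda^k)^TK(u^k-\tilde u^k). \tag{4.2}
$$

For $p=3$ this is the iteration of [4, Sect. 4.1].

**Theorem 4.1** *Suppose that each $f_i$ is monotone on $\mathcal X_i$, that $\mathcal W^*\neq\emptyset$, and that the sub-problems (4.1) are solvable at every iteration. With $M$ and $\varphi_k$ as in (4.2), inequality (3.1) holds with $c=1-\sqrt{p/(p+1)}$. For every $w^*\in\mathcal W^*$,*

$$
\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\frac{\gamma(2-\gamma)c^2}{\|M^{1/2}G^{-1}M^{1/2}\|}\|w^k-\tilde w^k\|_M^2,
$$

*and $\|w^k-\tilde w^k\|_M\to0$.*

*Proof* Drop the index $k$, and put $d=w-\tilde w$, $s=K(u-\tilde u)$ and $\hat w=(\tilde u,\tilde\lambda-2Hs)$. The last block of $T(\hat w)-Md$ is zero, and its $i$-th block is

$$
f_i(\tilde x_i)-A_i^T\big[\tilde\lambda-Hs+HA_i(x_i-\tilde x_i)\big].
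$$

Since $\tilde\lambda-Hs=\lambda-H(Ku-b)$, this is the expression in braces in (4.1). The map $T$ is again monotone, so (3.3) holds. Adding $(w-\hat w)^TMd=\varphi$ gives the first inequality in (3.1).

Let $\rho=(\|u-\tilde u\|_D^2+\|s\|_H^2)^{1/2}$ and $\sigma=\|\lambda-\tilde\lambda\|_{H^{-1}}$, so that $\|d\|_M^2=\rho^2+\sigma^2$. From $\|s\|_H^2\le p\|u-\tilde u\|_D^2$ we get $\|s\|_H\le\sqrt{p/(p+1)}\,\rho=(1-c)\rho$. Therefore

$$
\|d\|_M^2-\varphi\le2\sigma\|s\|_H\le(1-c)\|d\|_M^2,
$$

which is the second inequality. The calculation (3.5) and the summation after it use only (2.1) and (3.1), so they give the remaining assertions. □

*Remark 4.1* For $p=3$ we have $c=(2-\sqrt3)/2$, as in [4, (4.27)]. It is already known that the restriction to $p\le3$ in [4, Sect. 5] can be removed. For convex programs with $p$ blocks, He, Hou and Yuan [5] obtained convergence with constant relaxation steps in $\big(0,\,2(1-\sqrt{p/(p+1)})\big)$; see also [6, (1.10, 1.11)]. We claim no novelty for this constant.

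## 5 Concluding remarks

The contraction theorem for the PSALM follows from the identity (3.2), one use of monotonicity, a Cauchy–Schwarz estimate and the expansion of a square. The identity also explains the step-size formula. By (3.3), all solutions lie on one side of the hyperplane through $\hat w^k$ with normal $M(w^k-\tilde w^k)$. Because $\varphi_k=(w^k-\hat w^k)^TM(w^k-\tilde w^k)$, Step 3 is the $G$-orthogonal projection onto this hyperplane, relaxed by the factor $\gamma$.
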